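\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\CCC}{\mathcal C}
\newcommand{\DDD}{\mathcal D}
\newcommand{\HHH}{\mathcal H}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\RepDim}{\operatorname{RepDim}}
\newcommand{\point}{\mathtt{POINTS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Characterizing the Sample Complexity of Private Learners:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2013, Beimel, Nissim, and Stemmer determined how many examples are needed for PAC learning under pure differential privacy. For a concept class $\CCC$, error $\alpha$, and privacy parameter $\epsilon$, the answer is $\RepDim(\CCC)/(\alpha\epsilon)$ up to logarithmic factors, where $\RepDim$ is the representation dimension.

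We give a self-contained proof of this theorem, with explicit constants. It consists of three short computations, each an application of the formula for $\E[\lambda^K]$ with $K$ binomial. The proof needs no Chernoff bound, no generalization theorem, no utility theorem for the exponential mechanism, and no amplification of confidence. The resulting upper bound is slightly smaller than the original one, and its remaining factor $\ln(1/\alpha)$ is necessary for some classes.
\end{abstract}

\section{Introduction}

A private learner, as defined by Kasiviswanathan et al.~\cite{KLNRS}, has two obligations. It must turn random labeled examples into a hypothesis that is accurate on new examples, and the distribution of this hypothesis must be insensitive to the replacement of any one example~\cite{DMNS}. Beimel, Nissim, and Stemmer~\cite{BNS} showed that the number of examples needed to meet both obligations is governed by one combinatorial parameter of the concept class, its \emph{representation dimension}. With error $\alpha$, failure probability $\beta$, and privacy parameter $\epsilon$, the sample complexity is
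\[
\widetilde\Theta_\beta\left(\frac{\RepDim(\CCC)}{\alpha\epsilon}\right).
\]
The purpose of this paper is to give a simpler proof of their theorem, including its dependence on all the parameters.

\subsection{Related Work}\label{sec:related}

Kasiviswanathan et al.~\cite{KLNRS} learn a finite class by applying the exponential mechanism of McSherry and Talwar~\cite{MT} to the class itself. Beimel et al.~\cite{BNS} apply it to a short random list of hypotheses, called a probabilistic representation. Their upper bound has three stages. They first amplify the probability that the list contains a good hypothesis. They then amplify its accuracy by majority votes, analyzed by sorting the points according to the last voter that errs on them. Finally, they analyze the learner with two Chernoff bounds, a union bound over the list, and the utility theorem of the mechanism. For the lower bound they dilute the distribution with a dummy point, use another Chernoff bound to find a database that consists mostly of dummies, and build a list by repeatedly running the learner on dummies alone. We keep their majority votes, their dummy point, and their way of building a list.

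Feldman and Xiao~\cite{FX} identified $\RepDim$, up to constants, with a one-way communication complexity. This gives another way to amplify accuracy, through the minimax theorem. For the connection with learning they rely on~\cite{BNS}. Yu, Deng, and Liu~\cite{YDL} give a further characterization, at fixed learning and privacy parameters, through expansion of sets of samples.

Several works replace the random list by a single random hypothesis, whose distribution we call a \emph{prior}. Alon et al.~\cite{AMSY} note that a random member of a random list gives a prior. They also boost priors by majorities of independent draws, with an analysis by reduction to prediction with expert advice. The equivalence between priors and lists appears in the work of Dharangutte and Sanyal~\cite{DS}, who attribute it to Chen and Rakhlin.

The treatment of pure privacy in~\cite[Section~2.1 and Appendix~B]{DS} is the simplest that we know of, and the closest to ours. It uses a prior as the base measure of the exponential mechanism and applies the guarantee of the prior to the sample itself. We do both. The analysis outlined there bounds the empirical error by the utility theorem, and then passes to the true error by a generalization theorem for private algorithms. The resulting bound is in terms of the best prior for error $\alpha/4$, so a boosting argument must be added to reach $\RepDim$.

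The devices in our computations also have precedents. Bounding the denominator of a posterior from below and its numerator in expectation is the classical route to Bayesian consistency~\cite{Schwartz,WH}; see~\cite{SM} for Gibbs posteriors, and~\cite[Section~2.4]{DS} for a comparison of this kind under approximate privacy. Our boosting step uses the exponential potential of Freund and Schapire~\cite{FS}. Averaging group privacy over a binomial number of changed entries is a technique of Karwa and Vadhan~\cite{KV}.

\subsection{Our Results}

We prove (Theorem~\ref{thm:main}) that for $\alpha\le1/4$, $\beta\le1/2$, and $\epsilon\le1$, the sample complexity of privately learning a class $\CCC$ with $R=\RepDim(\CCC)$ lies between
\[
\frac{R-\ln 8}{8\alpha\epsilon}
\qquad\text{and}\qquad
\left\lceil\frac{8}{\alpha\epsilon}\left(\Big\lceil 7\ln\frac2\alpha\Big\rceil\Big(R+\ln\frac43\Big)+\ln\frac1\beta\right)\right\rceil .
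\]
The lower bound in~\cite{BNS} is the same, with $\ln(8\ln4)$ in place of $\ln 8$. The upper bound there has the same form up to a constant factor, with $\ln\ln\ln(1/\alpha)+\ln\ln(1/\beta)$ added to $R$. Our contribution is the proof, which dispenses with the following steps.

\begin{itemize}
\item \emph{Utility and generalization.} We never bound the empirical error of the output. The normalizing constant of the exponential mechanism is large on \emph{every} correctly labeled sample, and the expected weight of each hypothesis is an explicit function of its \emph{true} error. One division then bounds the failure probability.
\item \emph{Amplification of confidence.} A prior that succeeds with probability $p$ costs only $\ln(1/p)$ in the sample size, and $\beta$ enters only in the division above. It therefore suffices for the $T$ rounds of boosting to succeed with probability $p^T$. One potential function shows this, with no regret bound or minimax theorem.
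\item \emph{Selection of a typical database.} In the lower bound we average the group privacy inequality over the sample, so no concentration argument and no assumption on the sample size are needed.
\end{itemize}

The proof is in Section~\ref{sec:main} and uses only the elementary facts verified in Section~\ref{sec:prelim}. Section~\ref{sec:tight}, which the proof does not use, shows that each of the two bounds is attained.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} As in~\cite{BNS}, the domain $X$ is finite; its size plays no role in the theorem. A \emph{hypothesis} is any function from $X$ to $\{0,1\}$, and a \emph{concept class} $\CCC$ is a nonempty set of such functions. A \emph{database} is a sequence $S=(x_i,y_i)_{i=1}^m$ of elements of $X\times\{0,1\}$.

\subsection{Preliminaries from Privacy}

\begin{definition}[\cite{DMNS}]
An algorithm $A$ is \emph{$\epsilon$-differentially private} if $\Pr[A(S)\in G]\le e^\epsilon\Pr[A(S')\in G]$ whenever $G$ is a set of outputs and $S'$ is obtained from $S$ by replacing one entry.
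\end{definition}

Replacing entries one at a time gives \emph{group privacy}: if $S$ and $S'$ differ in at most $K$ entries, the same inequality holds with the factor $e^{\epsilon K}$.

\subsection{Private Learning}

For a distribution $\DDD$ on $X$, write $\error_\DDD(c,h)=\Pr_{x\sim\DDD}[h(x)\ne c(x)]$. Call $h$ \emph{$\alpha$-good} for $(c,\DDD)$ if this error is at most $\alpha$.

\begin{definition}[\cite{KLNRS}]
An \emph{$(\alpha,\beta,\epsilon)$-PPAC learner} for $\CCC$ with sample size $m$ is an $\epsilon$-differentially private algorithm with the following property. For every $c\in\CCC$ and every $\DDD$, on $m$ independent draws from $\DDD$ labeled by $c$, it outputs an $\alpha$-good hypothesis with probability at least $1-\beta$.
\end{definition}

\subsection{The Exponential Mechanism}\label{sec:em}

We use the mechanism of~\cite{MT} with a base distribution $\mu$ on hypotheses.

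\begin{center}
\fbox{\parbox{0.88\textwidth}{
Input: a database $S=(x_i,y_i)_{i=1}^m$.
\begin{enumerate}
\item For each $h$, let $K_S(h)=|\{i:h(x_i)\ne y_i\}|$ and $w_S(h)=\mu(h)\,e^{-\epsilon K_S(h)/2}$.
\item Output $h$ with probability $w_S(h)/Z_S$, where $Z_S=\sum_f w_S(f)$.
\end{enumerate}}}
\end{center}

Replacing an entry of $S$ changes each weight, and hence also $Z_S$, by a factor between $e^{-\epsilon/2}$ and $e^{\epsilon/2}$. The mechanism is therefore $\epsilon$-differentially private.

\subsection{A Binomial Identity}

Let $K$ count the successes in $n$ independent trials, each of success probability $\rho$. By independence, for every $\lambda>0$,
\begin{equation}\label{eq:bin}
\E\big[\lambda^K\big]=\big(1+(\lambda-1)\rho\big)^n\le e^{(\lambda-1)\rho n}.
\end{equation}
We will take $\lambda=e^{-\epsilon/2}$, $\lambda=e^\epsilon$, and $\lambda=3$. For $0<\epsilon\le1$ we have $e^{-\epsilon/2}-1\le-\epsilon/2+\epsilon^2/8\le-3\epsilon/8$ and $e^\epsilon-1\le2\epsilon$.

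\section{The Sample Complexity of Private Learners}\label{sec:main}

We first recall the representation dimension and restate it in terms of a single random hypothesis.

\begin{definition}[\cite{BNS}]
A \emph{probabilistic representation} of $\CCC$ is a random set $\HHH$ of hypotheses that, for every $c\in\CCC$ and every $\DDD$, contains a $\frac14$-good hypothesis with probability at least $\frac34$. The \emph{representation dimension} $\RepDim(\CCC)$ is $\ln N$, where $N$ is the least integer for which some probabilistic representation always has $|\HHH|\le N$.
\end{definition}

\begin{definition}
A distribution $\mu$ on hypotheses is an \emph{$(\alpha,p)$-prior} for $\CCC$ if, for every $c\in\CCC$ and every $\DDD$, the $\alpha$-good hypotheses have $\mu$-probability at least $p>0$.
\end{definition}

\begin{claim}[see~\cite{BNS,AMSY,DS}]\label{clm:prior}
Every class $\CCC$ has a $(\frac14,\frac34e^{-\RepDim(\CCC)})$-prior. Conversely, if $\CCC$ has a $(\frac14,p)$-prior with $p\le\frac12$, then $\RepDim(\CCC)\le\ln(2/p)$.
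\end{claim}

\begin{proof}
For the first part, draw $\HHH$ from an optimal representation and output a uniform member of it (any hypothesis if $\HHH$ is empty). For the second, let $\HHH$ consist of $N=\lfloor2/p\rfloor$ independent draws from the prior. All of them fail to be $\frac14$-good with probability at most $e^{-pN}\le e^{-3/2}<\frac14$.
\end{proof}

\subsection{Equivalence of Priors and Private Learning}

Lemma~\ref{lem:upper} turns a prior into a private learner, and Lemma~\ref{lem:lower} turns a private learner into a prior. The first asks for a prior with error $\alpha/2$, whereas Claim~\ref{clm:prior} supplies error $\frac14$. Lemma~\ref{lem:boost} closes this gap.

\begin{lemma}\label{lem:upper}
Let $\epsilon\le1$ and $\beta<1$, and let $\mu$ be an $(\alpha/2,p)$-prior for $\CCC$. The exponential mechanism with base $\mu$ is an $(\alpha,\beta,\epsilon)$-PPAC learner for $\CCC$ with any sample size $m\ge\frac{8}{\alpha\epsilon}\ln\frac1{p\beta}$.
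\end{lemma}

\begin{proof}
Privacy was checked in Section~\ref{sec:em}. Fix $c\in\CCC$ and $\DDD$. Given any database $S$ labeled by $c$, apply the definition of a prior to the empirical distribution of $x_1,\dots,x_m$. It says that the hypotheses with $K_S(h)\le\alpha m/2$ have $\mu$-probability at least $p$. Thus, for every such $S$,
\[
Z_S\ge p\,e^{-\alpha\epsilon m/4}.
\]
Now draw the $x_i$ independently from $\DDD$, and let $B=\{h:\error_\DDD(c,h)>\alpha\}$. For a fixed $h\in B$, the count $K_S(h)$ is binomial with success probability greater than $\alpha$. So~\eqref{eq:bin} with $\lambda=e^{-\epsilon/2}$ gives $\E[w_S(h)]\le\mu(h)\,e^{-3\alpha\epsilon m/8}$. The probability that the output lies in $B$ is therefore
\[
\E\left[\frac{\sum_{h\in B}w_S(h)}{Z_S}\right]
\le\frac{e^{-3\alpha\epsilon m/8}}{p\,e^{-\alpha\epsilon m/4}}
=\frac{e^{-\alpha\epsilon m/8}}{p}\le\beta.\qedhere
\]
\end{proof}

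\begin{lemma}\label{lem:lower}
Let $\alpha\le\frac14$ and $\epsilon\le1$. If $\CCC$ has an $(\alpha,\frac12,\epsilon)$-PPAC learner $A$ with sample size $m$, then it has a $(\frac14,\frac14e^{-8\alpha\epsilon m})$-prior.
\end{lemma}

\begin{proof}
Fix $x_0\in X$, and let $S_\sigma$ consist of $m$ copies of $(x_0,\sigma)$. Let $\mu$ be the distribution of $A(S_\sigma)$ for a uniform bit $\sigma$.

Fix $c\in\CCC$ and $\DDD$, and let $G$ be the set of $\frac14$-good hypotheses for $(c,\DDD)$. Generate a database $S$, labeled by $c$, by tossing $m$ independent coins with heads probability $4\alpha$. On heads draw $x_i$ from $\DDD$, and on tails set $x_i=x_0$. The error of any hypothesis under this mixture is at least $4\alpha$ times its error under $\DDD$, so $A(S)\in G$ with probability at least $\frac12$. If $K$ is the number of heads, then $S$ and $S_{c(x_0)}$ differ in at most $K$ entries. Group privacy and~\eqref{eq:bin} with $\lambda=e^\epsilon$ give
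\[
\tfrac12\le\Pr[A(S)\in G]\le\E\big[e^{\epsilon K}\big]\cdot\Pr\big[A(S_{c(x_0)})\in G\big]\le e^{8\alpha\epsilon m}\cdot2\mu(G).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:boost}
Let $h_1,\dots,h_T$ be independent draws from a $(\frac14,p)$-prior for $\CCC$. The distribution of their pointwise majority vote, with ties resolved to $1$, is a $\big((3/4)^{T/2},p^T\big)$-prior for $\CCC$.
\end{lemma}

\begin{proof}
Fix $c\in\CCC$ and $\DDD$. Let $M_t(x)$ count the hypotheses among $h_1,\dots,h_t$ that err at $x$, and put
\[
\Phi_t=\sum_x\DDD(x)\,3^{M_t(x)},\qquad \DDD_t(x)=\DDD(x)\,3^{M_t(x)}/\Phi_t .
\]
Then $\Phi_0=1$, and~\eqref{eq:bin} with $n=1$ and $\lambda=3$ gives
\[
\Phi_{t+1}/\Phi_t=1+2\,\error_{\DDD_t}(c,h_{t+1}).
\]
The distribution $\DDD_t$ is determined by $h_1,\dots,h_t$. Conditioned on any values of these hypotheses, the ratio is therefore at most $3/2$ with probability at least $p$. Hence $\Phi_T\le(3/2)^T$ with probability at least $p^T$. The majority errs only where $M_T(x)\ge T/2$, so in this event its error is at most $3^{-T/2}\Phi_T\le(3/4)^{T/2}$.
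\end{proof}

Combining the three lemmas gives the characterization of~\cite{BNS}.

\begin{theorem}\label{thm:main}
Let $\CCC$ be a concept class with $R=\RepDim(\CCC)$, and let $0<\alpha\le\frac14$, $0<\beta\le\frac12$, and $0<\epsilon\le1$. Then $\CCC$ has an $(\alpha,\beta,\epsilon)$-PPAC learner with any sample size
\[
m\ge\frac{8}{\alpha\epsilon}\left(\Big\lceil 7\ln\frac2\alpha\Big\rceil\Big(R+\ln\frac43\Big)+\ln\frac1\beta\right),
\]
and every $(\alpha,\beta,\epsilon)$-PPAC learner for $\CCC$ has sample size $m\ge(R-\ln8)/(8\alpha\epsilon)$.
\end{theorem}

\begin{proof}
Let $p=\frac34e^{-R}$ and $T=\lceil7\ln(2/\alpha)\rceil$. Since $(3/4)^{7/2}<1/e$, Claim~\ref{clm:prior} and Lemma~\ref{lem:boost} give an $(\alpha/2,p^T)$-prior, and Lemma~\ref{lem:upper} gives the learner. Conversely, given a learner with sample size $m$, Lemma~\ref{lem:lower} and Claim~\ref{clm:prior} give $R\le8\alpha\epsilon m+\ln8$.
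\end{proof}

\begin{remark}[Range of the parameters]
The upper bound needs $\epsilon=O(1)$, both here and implicitly in~\cite{BNS}, since it cannot fall below the non-private sample complexity. For $\epsilon>1$ one uses the learner for $\epsilon=1$. The lower bound extends to every $\epsilon>0$. In the proof of Lemma~\ref{lem:lower}, Markov's inequality gives $\Pr[K>16\alpha m]\le\frac14$, so $\frac14\le e^{16\alpha\epsilon m}\cdot2\mu(G)$, and hence $m\ge(R-\ln16)/(16\alpha\epsilon)$. Some constant must be subtracted from $R$, as it is in~\cite{BNS}: for $\beta=\frac12$, a random guess learns a class of two concepts from no examples.
\end{remark}

\section{Tightness of the Bounds}\label{sec:tight}

For constant $\beta$ and large $R$, the bounds of Theorem~\ref{thm:main} differ by a factor of order $\ln(1/\alpha)$. We show that neither can be improved by more than a constant factor in terms of $R$, $\alpha$, and $\epsilon$ alone.

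\begin{example}[All functions]
Let $\CCC$ consist of all hypotheses on a domain of $n$ points. The uniform distribution is a $(0,2^{-n})$-prior, so $O_\beta(n/(\alpha\epsilon))$ examples suffice by Lemma~\ref{lem:upper}. Now let $\DDD$ be uniform and choose $c$ uniformly. By~\eqref{eq:bin} with $\lambda=1/3$ and Markov's inequality, a fixed $h$ is $\frac14$-good with probability at most $3^{n/4}(2/3)^n=(16/27)^{n/4}$. Claim~\ref{clm:prior} then gives $\frac34e^{-R}\le(16/27)^{n/4}$, so $R=\Omega(n)$ and the lower bound is attained.
\end{example}

The upper bound is attained by the class $\point_k$ of indicators of subsets of $X$ with at most $k$ elements. The prior in the next proof adapts the representation of point functions in~\cite{BNS}.

\begin{claim}
Let $k\ge1$, $\alpha\le\frac18$, and $|X|\ge k/\alpha$. Then $\RepDim(\point_k)\le k\ln8+\ln4$, and every $(\alpha,\frac12,\epsilon)$-PPAC learner for $\point_k$ has sample size $m\ge\frac{3k}{80\alpha\epsilon}\ln\frac1{48\alpha}$.
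\end{claim}

\begin{proof}
Let $h$ equal $1$ at each point independently with probability $\frac18$. With probability at least $8^{-k}$ it equals $1$ on the whole target set. Conditioned on this, its expected error is at most $\frac18$, so it is $\frac14$-good with probability at least $\frac12$. Claim~\ref{clm:prior} gives the bound on $\RepDim$.

Let $A$ be a learner. For $J\in X^k$, let $c_J$ be the indicator of the set of entries of $J$. Let $\DDD_J$ output a uniform entry of $J$ with probability $4\alpha$, and a uniform point of $X$ otherwise. Let $G_J$ be the set of $\alpha$-good hypotheses for $(c_J,\DDD_J)$.

Let $U$ be a database of $m$ independent uniform points, all labeled $0$. We obtain a sample for $(c_J,\DDD_J)$ by independently replacing each point of $U$, with probability $4\alpha$, by a uniform entry of $J$, and then labeling all points by $c_J$. Each entry changes with probability at most $4\alpha+k/|X|\le5\alpha$, so more than $20\alpha m$ entries change with probability at most $\frac14$. By group privacy,
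\[
\Pr[A(U)\in G_J]\ge\tfrac14e^{-20\alpha\epsilon m}\qquad\text{for every }J.
\]
Every $h\in G_J$ equals $1$ on at least $3k/4$ entries of $J$, and on at most a fraction $\frac{\alpha}{1-4\alpha}+\frac{k}{|X|}\le3\alpha$ of $X$. So for any fixed $h$ and a uniform $J$, we have $\Pr_J[h\in G_J]\le2^k(3\alpha)^{3k/4}$. Averaging the last display over $J$ yields
\[
e^{-20\alpha\epsilon m}\le4\cdot2^k(3\alpha)^{3k/4}\le(48\alpha)^{3k/4},
\]
and taking logarithms completes the proof.
\end{proof}

\end{document}
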